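# Quadratic Two-Stage Stochastic Optimization with Coherent Measures of Risk and Few Random Recourse Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Liao and Rodrigues reduced a linear-quadratic two-stage problem with worst-case expected recourse cost to a conic program, assuming that all equations of the dual recourse problem can be replaced by deterministic ones. We allow $k_1+k_2$ of these equations to be truly random, $k_2$ of them with a random recourse matrix. Let $\kappa=k_1/2+k_2$. For affine data, a compact conic support and bounded recourse solutions, we approximate the recourse cost, within $\varepsilon$ times an explicit scale, by a maximum of $O(\varepsilon^{-\kappa})$ concave functions of the random vector. The constant depends only on $k_1+k_2$. This gives a conic program with that many blocks when the technology matrix is deterministic in the $k_1$ equations. Under boundedness and interior point conditions, and for any technology matrix, it gives an algorithm whose running time is $O(\varepsilon^{-\kappa})$ times a polynomial. The earlier theorem is the case $k_1=k_2=0$, where the reformulation is exact. The exponent $\kappa$ cannot be lowered, either for the number of concave pieces or for algorithms that access the support through a separation oracle.

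**Keywords** Approximation schemes · conic duality · quadratic programs · risk measures · stochastic optimization

**Mathematics Subject Classification (2020)** 90C15 · 90C20 · 90C22 · 90C60

## 1 Introduction

In a two-stage problem one fixes a decision $x$, observes a random vector $\tilde z$, and then pays a recourse cost $\psi(x,\tilde z)$. Often only the support and some moments of $\tilde z$ are known. The expected cost is then replaced by its supremum over a set $\mathcal P$ of distributions, which is a coherent risk measure. Sun, Liao and Rodrigues [19] studied the model

$$\text{(P)}\qquad \min_{x\in X}\ F(x):=f_1(x)+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\psi(x,\tilde z)],\qquad f_1(x)=\tfrac12x'Cx+c'x.$$

Here $X\subset\mathbb R^n$ is a nonempty polyhedron, $C\succeq0$, and $\mathcal P$ has the format of Wiesemann, Kuhn and Sim [22]. The recourse cost has the conjugate form of Rockafellar and Wets [16],

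$$\psi(x,z)=\max_{w\in\mathbb R^W}\Big\{w'[h(z)-T(z)x]-\tfrac12w'H(z)w:\ D(z)w\le p(z)\Big\},\tag{1}$$

with data affine in $z$. The dual of (1) is a minimization over $v$ and $y\ge0$ subject to the $W$ *recourse equations*

$$H(z)v+D(z)'y+T(z)x=h(z).\tag{2}$$

Theorem 2 of [19] turns (P) into a conic program of polynomial size. It assumes that one coefficient matrix of $H$ is positive definite, and it assumes *strong dual affine feasibility*, which says that (2) is equivalent to a system that does not involve $z$. The latter assumption excludes even a single random demand. It also makes $\psi$ concave in $z$, so by Jensen's inequality the supremum in (P) may be restricted to point masses.

Several approaches go beyond the concave case.

- For linear recourse with mean and covariance information, Bertsimas, Doan, Natarajan and Teo [2] showed that random right-hand sides are NP-hard. They gave a semidefinite program for the case where the dual vertices can be listed.
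- The reformulations in [22] also use an explicit list of pieces, and so do the recent ones in [20] for maxima of quadratics.
- The copositive reformulations in [6, 23] need no list, but are not polynomially solvable in general.
- For fixed linear recourse with given support and mean, Leclère [9] proved that affine decision rules are exact for all right-hand sides and means only if the support is a simplex or the cone over the dual feasible set is simplicial.

In this paper we suppose that all but $k=k_1+k_2$ of the equations (2) satisfy the assumption of [19]. In $k_1$ of the others the recourse matrix $D(z)'$ is deterministic, and in the last $k_2$ everything may be random. The numbers of decision variables, deterministic constraints, random variables and moment conditions are unrestricted. Errors are additive. They are measured in units of $\rho\sigma$, where $\rho$ bounds the multipliers of the $k$ equations and $\sigma$ bounds terms that occur in them (Definition 1). With

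$$\kappa=k_1/2+k_2,$$

our results are as follows.

1. If $T$ is deterministic in the $k_1$ equations, a conic program with at most $26^k\varepsilon^{-\kappa}$ blocks of polynomial size approximates $F$ within $\varepsilon\rho\sigma$ (Theorem 1). For $k=0$ it is exact and needs no bounds. This recovers the theorem of [19] without its definiteness assumption.
2. For arbitrary $T$, problem (P) can be solved within $\varepsilon\rho\sigma$ in time $104^k\varepsilon^{-\kappa}$ times a polynomial in the input length. This needs bounded decisions and a suitable interior point of the support (Theorem 2).
3. For every $(k_1,k_2)\ne(0,0)$, the exponent $\kappa$ is optimal for approximation by concave pieces and for algorithms that use a separation oracle for the support (Theorem 3). No complexity hypothesis is used.

To our knowledge, no polynomial approximation scheme was known for this class. The closest algorithm in spirit is that of Vavasis [21], who approximates a quadratic program with $k$ negative eigenvalues by solving on the order of $\varepsilon^{-k/2}$ convex ones; see also [12]. Moving uncertainty into the objective by a multiplier is also an established idea, used for example in [18]. For nonsmooth $\psi$, however, a grid of constant multipliers guarantees only the exponent $k$. We let the multiplier depend affinely on the decisions. This is suggested by Minty's parametrization of monotone maps [11] and by Dudley's approximation of convex bodies [4]. The lower bound builds on a polytope of the kind used by Matsui [10].

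## 2 The risk measure and structural assumptions

### 2.1 Notation

A prime denotes the transpose, and a tilde marks a random quantity. Norms are Euclidean for vectors and spectral for matrices. The dual of a cone $\mathcal K$ is $\mathcal K^*$, and the adjoint of a linear map $\mathcal E$ is $\mathcal E^*$. An affine function of $z\in\mathbb R^Z$ is written as $H(z)=H_0+\sum_{m=1}^Z z_mH_m$.

### 2.2 Assumptions on the set $\mathcal P$ and on the data

The data may ignore some coordinates of $z$, so we absorb the auxiliary random vector of [19, 22] into $\tilde z$. Then

$$\mathcal P=\{\mathbb P:\ \mathbb P(\Omega)=1,\ \mathbb E_{\mathbb P}[A\tilde z]=b\},\qquad \Omega=\{z\in\mathbb R^Z:\ \mathcal Ez-d\in\mathcal K\},$$

where $\mathcal K$ is a regular cone. We keep the following assumptions of [19] throughout:

- $\Omega$ is bounded and strictly feasible, and $\mathcal P\neq\emptyset$;
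- $h,T,H,D,p$ are affine, and $H(z)\succeq0$ on $\Omega$;
- the maximum in (1) is attained for all $(x,z)\in X\times\Omega$.

We need a standard form of moment duality.

**Lemma 1** *If $\phi:\Omega\to\mathbb R$ is upper semicontinuous, then*

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\phi(\tilde z)]=\inf_\beta\Big\{b'\beta+\max_{z\in\Omega}[\phi(z)-\beta'Az]\Big\}.$$

**Proof.** Let $\vartheta(\hat b)$ be the left side with $b$ replaced by $\hat b$. This function is concave and bounded above. It is finite at $b$, because $\mathcal P$ contains the point mass at the mean of any of its members. It is upper semicontinuous, because the distributions on $\Omega$ form a weakly compact set on which $\mathbb E[\phi]$ is upper semicontinuous. Hence $\vartheta$ equals its concave biconjugate [15, Theorem 12.2]. Finally, $\sup_{\hat b}[\vartheta(\hat b)-\beta'\hat b]=\max_{z\in\Omega}[\phi(z)-\beta'Az]$. □

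### 2.3 Duality of the recourse problem

For $\zeta=(x,v,y)$ put

$$g(\zeta,z)=\tfrac12v'H(z)v+p(z)'y,\qquad r(\zeta,z)=h(z)-T(z)x-H(z)v-D(z)'y.$$

By quadratic programming duality [3],

$$\psi(x,z)=\min_{v,y}\{g(\zeta,z):\ r(\zeta,z)=0,\ y\ge0\},\tag{3}$$

and the minimum is attained.

**Lemma 2** *Fix $(x,z)$. Let $\bar w$ solve (1) and let $(\bar v,\bar y)$ solve (3). Then every $\zeta=(x,v,y)$ with $y\ge0$ satisfies*

$$g(\zeta,z)+\bar w'r(\zeta,z)\ge\psi(x,z)+\tfrac12(v-\bar v)'H(z)(v-\bar v).$$

**Proof.** Expanding the left side gives

$$g+\bar w'r=\psi+\tfrac12(v-\bar w)'H(v-\bar w)+y'(p-D\bar w).$$

The last term is nonnegative. At $(\bar v,\bar y)$ the left side equals $\psi$, which forces $H(\bar v-\bar w)=0$. So $\bar w$ may be replaced by $\bar v$ in the quadratic term. □

### 2.4 A splitting of the recourse equations

Let $I_0,I_1,I_2$ be a partition of $\{1,\dots,W\}$ with $|I_1|=k_1$ and $|I_2|=k_2$. The subscript $[i]$ selects the rows in $I_i$, and $H_{[11]}$ is the principal submatrix of $H$ on $I_1$. Put

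$$a(\zeta)=(T_0x+D_0'y)_{[1]},\qquad G(z)=(T(z)-T_0)_{[1]}.$$

**Definition 1** A *splitting of type* $(k_1,k_2)$ consists of such a partition, a polyhedron $\mathcal Y\subset\{\zeta:x\in X,\ y\ge0\}$ and numbers $\rho,\sigma>0$ with the following properties.

**(S1)** $r_{[0]}=0$ on $\mathcal Y\times\Omega$, and the rows $I_1$ of $D(z)'$ do not depend on $z$.

**(S2)** For each $(x,z)\in X\times\Omega$, problems (1) and (3) have solutions $\bar w$ and $(\bar v,\bar y)$ such that $\bar\zeta=(x,\bar v,\bar y)\in\mathcal Y$ and

$$\|\bar w_{[1]}\|\le\rho,\qquad \|\bar w_{[2]}\|\le\rho,\qquad \|a(\bar\zeta)\|\le\sigma.$$

**(S3)** $\|H_{[11]}(z)\|\le\sigma/\rho$ and $\|r_{[2]}(\zeta,z)\|\le\sigma$ for all $(\zeta,z)\in\mathcal Y\times\Omega$.

We regard the splitting as part of the input. We write $\tau=\rho/\sigma$ and $\mathcal Y(x)=\{(v,y):(x,v,y)\in\mathcal Y\}$.

**Example 1** Strong dual affine feasibility says that, for each $z\in\Omega$, system (2) has the same solutions as

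$$H_mv+D_m'y+T_mx=h_m,\qquad m=0,\dots,Z.$$

These equations, with $x\in X$ and $y\ge0$, define a polyhedron $\mathcal Y$ that gives a splitting of type $(0,0)$. All the norm bounds are then vacuous.

The equivalence has to be read for each $z$ separately; a solution common to all $z$ is not enough. For instance, $\max\{w-\frac12zw^2:w\le2\}=1/(2z)$ on $[1,2]$, while the only common solution $(v,y)=(0,1)$ costs $2$.

**Example 2** Suppose that $X$ is bounded and that solutions $(\bar w,\bar v,\bar y)$ can be chosen from a bounded set. Put the deterministic equations in $I_0$, the other equations with deterministic coefficients of $y$ in $I_1$, and the rest in $I_2$. Let $\mathcal Y$ be defined by $x\in X$, $y\ge0$, the equations in $I_0$ and a large box. By compactness this is a splitting for suitable $\rho$ and $\sigma$.

Bounded solutions always exist when $X$ is bounded and $H,D$ are constant. Indeed, for each active set the optimality conditions form a linear system with a fixed matrix and a bounded right-hand side, so Hoffman's bound [7] applies.

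Thus a second stage of any size, with random linear costs, deterministic constraints and one random demand, has type $(1,0)$. If the yields in the demand equation are also random, it has type $(0,1)$.

## 3 Approximation of problem (P) by a conic optimization problem

Fix a splitting. For $s=(s_1,s_2)\in\mathbb R^{k_1}\times\mathbb R^{k_2}$ define

$$g_s(\zeta,z)=g(\zeta,z)+[s_1-\tau a(\zeta)]'r_{[1]}(\zeta,z)+s_2'r_{[2]}(\zeta,z),$$

$$\psi_s(x,z)=\inf_{(v,y)\in\mathcal Y(x)}g_s(\zeta,z).$$

The multiplier $s_1-\tau a(\zeta)$ does not involve $z$, so $g_s$ is affine in $z$. Hence $\psi_s(x,\cdot)$ is concave and upper semicontinuous.

**Lemma 3** *Let $z\in\Omega$.*

*(a) $g_s$ is convex in $(v,y)$. If $C\succeq\tau G(z)'G(z)$, then $f_1+g_s$ is convex in $\zeta$.*

*(b) For each $x\in X$ there is $\bar s$ with $\|\bar s_1\|\le2\rho$ and $\|\bar s_2\|\le\rho$ such that, for all $s$,*

$$\psi(x,z)-\frac{\|s_1-\bar s_1\|^2}{2\tau}-\sigma\|s_2-\bar s_2\|\ \le\ \psi_s(x,z)\ \le\ \psi(x,z).\tag{4}$$

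**Proof.** We omit the argument $z$. The rows $I_1$ of $H^{1/2}$ form a matrix of squared norm $\|H_{[11]}\|\le1/\tau$. Hence

$$v'Hv\ge\tau\|(Hv)_{[1]}\|^2\qquad\text{for all }v.\tag{5}$$

(a) Put $e=(Hv)_{[1]}$ and $a=a(\zeta)$. By (S1), $r_{[1]}=h_{[1]}-Gx-e-a$. By (5), the quadratic part of $g_s$ satisfies

$$\tfrac12v'Hv+\tau a'(a+e+Gx)\ \ge\ \tfrac\tau2\big(\|a+e\|^2+\|a+Gx\|^2-\|Gx\|^2\big).$$

This is nonnegative for $x=0$. If $C\succeq\tau G'G$, it is nonnegative for all $\zeta$ after adding $\frac12x'Cx$.

(b) Take $\bar w$ and $\bar\zeta$ from (S2). Since $r(\bar\zeta)=0$, we have $\psi_s\le g_s(\bar\zeta)=\psi$. For the other inequality, define

$$\bar s_1=\bar w_{[1]}+\tau a(\bar\zeta),\qquad \bar s_2=\bar w_{[2]}.$$

These vectors obey the stated bounds. Let $(v,y)\in\mathcal Y(x)$, and now put $\alpha=a(\zeta)-a(\bar\zeta)$ and $e=(H(v-\bar v))_{[1]}$. At $\zeta$ we have $r_{[0]}=0$ and $r_{[1]}=-(\alpha+e)$, and therefore

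$$g_s=g+\bar w'r+\tau\alpha'(\alpha+e)+(s_1-\bar s_1)'r_{[1]}+(s_2-\bar s_2)'r_{[2]}.$$

Lemma 2 and (5) give $g+\bar w'r\ge\psi+\frac\tau2\|e\|^2$. Moreover,

$$\tfrac\tau2\|e\|^2+\tau\alpha'(\alpha+e)=\tfrac\tau2\|r_{[1]}\|^2+\tfrac\tau2\|\alpha\|^2.$$

Together with (S3), this yields

$$g_s\ge\psi+\tfrac\tau2\|r_{[1]}\|^2+(s_1-\bar s_1)'r_{[1]}-\sigma\|s_2-\bar s_2\|.$$

Minimizing the right side over the vector $r_{[1]}$ proves (4). □

The error in (4) is of second order in $s_1$, although $\psi$ need not be differentiable and $H(z)$ may be singular. This is what halves the contribution of $k_1$ to the exponent.

**Lemma 4** *For $0<\varepsilon\le1$ there is a set $S_\varepsilon$ of at most $26^k\varepsilon^{-\kappa}$ points such that*

$$\psi-\varepsilon\rho\sigma\le\max_{s\in S_\varepsilon}\psi_s\le\psi\qquad\text{on }X\times\Omega.\tag{6}$$

*For rational $\rho$ and $\varepsilon$, the points are rational and can be listed in polynomial time per point.*

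**Proof.** Given $m\ge1$ and $0<\theta\le1$, let $j=\lceil\sqrt m/\theta\rceil$, and let $N(m,\theta)$ be the set of points of $j^{-1}\mathbb Z^m$ in the unit ball. Rounding toward zero shows that every point of the ball is within $\theta$ of $N(m,\theta)$.

The cubes of side $1/j$ centered at these points have disjoint interiors and lie in the ball of radius $3/2$. The unit ball has volume at most $(2\pi\mathrm e/m)^{m/2}$, and $j\le2\sqrt m/\theta$. Hence $|N(m,\theta)|\le(13/\theta)^m$. The points can be listed coordinate by coordinate, since any initial segment of norm at most one can be completed by zeros.

Take

$$S_\varepsilon=2\rho N(k_1,\sqrt\varepsilon/2)\times\rho N(k_2,\varepsilon/2),$$

where a factor of dimension zero is a single point. For some $s\in S_\varepsilon$, both error terms in (4) are at most $\varepsilon\rho\sigma/2$. □

We can now write the conic program. Expand

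$$f_1(x)+g_s(\zeta,z)=\tfrac12\zeta'Q(z)\zeta+q_s(z)'\zeta+\gamma_s(z),$$

where $Q,q_s,\gamma_s$ are affine in $z$. For $m=0,\dots,Z$ and a symmetric matrix $\Lambda$, let

$$\ell_{sm}(\zeta,\Lambda)=\tfrac12\langle Q_m,\Lambda\rangle+q_{sm}'\zeta+\gamma_{sm}.$$

The program has the common variables $x,\beta,\eta$ and one block $(v_s,y_s,\Lambda_s,\lambda_s)$ for each $s\in S_\varepsilon$:

$$\begin{aligned}\min\quad&b'\beta+\eta\\ \text{s. t.}\quad&\ell_{s0}(\zeta_s,\Lambda_s)-\langle d,\lambda_s\rangle\le\eta,\\ &\big(\ell_{sm}(\zeta_s,\Lambda_s)\big)_{m=1}^Z+\mathcal E^*\lambda_s=A'\beta,\\ &\zeta_s=(x,v_s,y_s)\in\mathcal Y,\quad\lambda_s\in\mathcal K^*,\quad\begin{bmatrix}1&\zeta_s'\\ \zeta_s&\Lambda_s\end{bmatrix}\succeq0\qquad(s\in S_\varepsilon).\end{aligned}\tag{7}$$

**Theorem 1** *Let (P) have a splitting of type $(k_1,k_2)$. Suppose that $C\succeq\tau G(z)'G(z)$ on $\Omega$, which holds in particular if the rows $I_1$ of $T$ are deterministic. For $0<\varepsilon\le1$, let $F_\varepsilon(x)$ be the infimum in (7) with $x$ fixed. Then*

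$$F(x)-\varepsilon\rho\sigma\le F_\varepsilon(x)\le F(x)\qquad\text{for all }x\in X.$$

*The program has at most $26^k\varepsilon^{-\kappa}$ blocks, each of size polynomial in that of (P) and $\mathcal Y$. If $k=0$, it has one block and $F_\varepsilon=F$.*

**Proof.** Since $\Omega$ is bounded and strictly feasible, conic duality [1] gives, for every vector $u$,

$$\max_{z\in\Omega}u'z=\min\{-\langle d,\lambda\rangle:\ u+\mathcal E^*\lambda=0,\ \lambda\in\mathcal K^*\},$$

with the minimum attained. So the first two constraints of block $s$ have a solution $\lambda_s\in\mathcal K^*$ if and only if

$$\tfrac12\langle Q(z),\Lambda_s\rangle+q_s(z)'\zeta_s+\gamma_s(z)-\beta'Az\le\eta\qquad\forall z\in\Omega.$$

The matrix inequality in (7) says that $\Lambda_s\succeq\zeta_s\zeta_s'$. By Lemma 3(a), $Q(z)\succeq0$ on $\Omega$, so $\Lambda_s=\zeta_s\zeta_s'$ is the best choice for all $z$ at once. The block therefore reduces to $\zeta_s\in\mathcal Y$ and

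$$f_1(x)+\max_{z\in\Omega}[g_s(\zeta_s,z)-\beta'Az]\le\eta.$$

The function in brackets is continuous, convex in $(v_s,y_s)$ and affine in $z$, and $\Omega$ is compact and convex. By Sion's theorem [17], the infimum of the left side over $\mathcal Y(x)$ equals

$$f_1(x)+\max_{z\in\Omega}[\psi_s(x,z)-\beta'Az].$$

For fixed $(x,\beta)$ the blocks are linked only by $\eta$, so the infimum of $\eta$ is the largest of these numbers. The function $\max_s\psi_s(x,\cdot)$ is upper semicontinuous, and it is finite by (6). Lemma 1 now gives

$$F_\varepsilon(x)=f_1(x)+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\max_{s\in S_\varepsilon}\psi_s(x,\tilde z)\Big].\tag{8}$$

By (6), $\psi(x,\cdot)$ is a uniform limit of upper semicontinuous functions. It is thus upper semicontinuous itself, and $F$ is well defined and finite. The estimate follows from (6) and (8). If $k=0$, the error terms in (4) vanish. □

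If $C\succ0$, the condition on $G$ can always be met by increasing $\sigma$. For one random equation and nonnegative costs we also obtain a relative error bound, in which the scale $\rho\sigma$ affects the size only logarithmically.

**Corollary 1** *Suppose that the type is $(0,1)$, that $f_1\ge0$ on $X$, and that $g\ge0$ on $\mathcal Y\times\Omega$. For $\varepsilon,\delta\in(0,1)$, replace $S_\varepsilon$ in (7) by*

$$\{\pm\rho(1-\varepsilon)^j:\ 0\le j\le J\},\qquad J=\lceil\varepsilon^{-1}\ln(1/\delta)\rceil.$$

*Then $(1-\varepsilon)F-\delta\rho\sigma\le F_\varepsilon\le F$ on $X$.*

**Proof.** Fix $(x,z)$. The value $\psi_s$ is concave in $s$, nonnegative at $s=0$, and equal to $\psi\ge0$ at $\bar s$. If $|\bar s|\ge\rho(1-\varepsilon)^J$, the set contains a point $s=t\bar s$ with $1-\varepsilon\le t\le1$, and then $\psi_s\ge(1-\varepsilon)\psi$. Otherwise it contains a point within $\delta\rho$ of $\bar s$, and (4) gives $\psi_s\ge\psi-\delta\rho\sigma$. The proof of (8) applies unchanged. □

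We next remove the condition on $G$ and obtain a running time linear in the number of blocks. The tool is the ellipsoid method with inexact cuts, in the following standard form.

**Lemma 5** *Let $\Xi$ be a convex body given by a separation oracle, an inner ball and an outer ball. Let $\phi$ be convex on $\Xi$ with $|\phi|\le B$. Suppose that, for each rational $\xi\in\Xi$, a routine returns a rational affine function $\ell\le\phi$ on $\Xi$ with $\ell(\xi)\ge\phi(\xi)-\delta$. Then one can find $\xi\in\Xi$ and $\gamma$ with*

$$\phi(\xi)-2\delta\le\gamma\le\inf_\Xi\phi.$$

*The number of calls and the length of the queries are polynomial in the encoding length of the balls, $B$ and $\delta$. So is the remaining work, if the answers have polynomial length.*

**Proof.** Run the finite-precision central-cut method [5, Section 3.2]. At a center outside $\Xi$, cut with the oracle. At a center $\xi\in\Xi$, cut with the gradient of $\ell$; if this gradient is zero, return $\xi$ and $\ell(\xi)$.

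Let $\gamma_0$ be the least value $\ell(\xi)$ seen so far. No point of $\Xi$ with $\phi<\gamma_0$ has been cut off. By convexity, the set where $\phi<\inf\phi+\delta$ contains a homothetic copy of $\Xi$ with ratio $\min\{1,\delta/(4B)\}$. After polynomially many steps the ellipsoid has smaller volume than this copy, so $\gamma_0<\inf\phi+\delta$. Return the center that gave $\gamma_0$, together with $\gamma=\gamma_0-\delta$. □

**Theorem 2** *Let (P) have rational data and a rational splitting of type $(k_1,k_2)$ with $\mathcal Y$ bounded. Let $\Omega$ be given by a separation oracle with answers of polynomial length, a point $z^0$ with $Az^0=b$, and radii $R_0,R_1>0$. Assume that $\Omega$ contains the ball of radius $R_0$ about $z^0$ and lies in the ball of radius $R_1$ about $z^0$. Let $L$ be the encoding length of all these data and of a rational $\varepsilon\in(0,1]$. Then one can compute $x\in X$ and $\gamma$ with*

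$$F(x)-\varepsilon\rho\sigma\le\gamma\le\inf_XF$$

*using $104^k\varepsilon^{-\kappa}L^{O(1)}$ bit operations and oracle calls. The exponent of $L$ is an absolute constant.*

**Proof.** Delete dependent rows of $A$, and put

$$\Theta(x,\beta)=f_1(x)+\max_{z\in\Omega}[\psi(x,z)-\beta'A(z-z^0)].$$

This function is convex. By Lemma 1, $F(x)=\inf_\beta\Theta(x,\beta)$.

Let $B_0$ be a bound of polynomial length for $|g|$ on $\mathcal Y\times\Omega$. By (S2) it also bounds $|\psi|$. Hence

$$\Theta(x,0)\le f_1(x)+B_0,\qquad \Theta(x,\beta)\ge f_1(x)-B_0+R_0\|A'\beta\|.$$

Only vectors with $\|A'\beta\|\le2B_0/R_0$ matter, and they lie in a box of polynomial encoding length. The set $X$ is the projection of $\mathcal Y$ and hence a polytope. In coordinates on its affine hull, it has inner and outer balls of polynomial encoding length.

We apply Lemma 5 to $\Theta$ on the product of $X$ and the box, with $\delta=\varepsilon\rho\sigma/2$. It remains to supply the routine. Fix a rational point $(x,\beta)$. For each $s\in S_{\varepsilon/4}$, consider the concave function

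$$z\mapsto\psi_s(x,z)-\beta'A(z-z^0).$$

Its absolute value on $\Omega$ has a bound of polynomial length. At a rational $z\in\Omega$, the problem defining $\psi_s$ is a convex quadratic program over a polytope, by Lemma 3(a). It can therefore be solved exactly in polynomial time [8]. Its solution $\zeta$ gives the affine majorant $g_s(\zeta,\cdot)$ of $\psi_s(x,\cdot)$, which is tight at $z$. So Lemma 5, with $\delta/4$ in place of $\delta$, maximizes the displayed function within $\delta/2$.

Let $\hat z$ be the best of the points found for the different $s$. Since (6) holds with error $\delta/2$, the point $\hat z$ attains the maximum defining $\Theta(x,\beta)$ within $\delta$. Solve (1) at $(x,\hat z)$ to obtain $\hat w$, and return

$$\ell(\hat x,\hat\beta)=f_1(x)+(Cx+c)'(\hat x-x)+\hat w'[h(\hat z)-T(\hat z)\hat x]-\tfrac12\hat w'H(\hat z)\hat w-\hat\beta'A(\hat z-z^0).$$

The constraints of (1) do not involve the first-stage decision, so $\ell\le\Theta$. Also $\ell(x,\beta)\ge\Theta(x,\beta)-\delta$. Each call of the routine costs $|S_{\varepsilon/4}|\,L^{O(1)}$, and $|S_{\varepsilon/4}|\le104^k\varepsilon^{-\kappa}$. Since $F(x)\le\Theta(x,\beta)$, the output of Lemma 5 has the required property. □

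If $\mathcal K$ is a product of orthants, second-order cones and semidefinite cones, the oracle can be implemented in polynomial time from $\mathcal E$ and $d$. Theorem 2 then holds in the Turing model, with $\mathcal E$ and $d$ counted in $L$.

## 4 Sharpness of the exponent

Let $M=2^\mu$ with an integer $\mu\ge1$, and let $\theta=1/(4M)$. A point $\pi$ of the polytope $\Pi_m$ consists of distributions $\pi_1,\dots,\pi_m$ on $\{0,\dots,M-1\}$ and, for each $i<j$, a joint distribution $\pi_{ij}$ with marginals $\pi_i$ and $\pi_j$.

We think of random digits $\tilde d_1,\dots,\tilde d_m$, any two of which have a joint law. All expectations below involve at most two digits. In particular, the quantities

$$t=\sum_i\theta^i\,\mathbb E[\tilde d_i],\qquad q=\sum_{i,j}\theta^{i+j}\,\mathbb E[\tilde d_i\tilde d_j],\qquad u_{ie}=\sum_j\theta^j\,\mathbb E[\tilde d_j\mathbf 1\{\tilde d_i=e\}]$$

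are linear in $\pi$, and $0\le u_{ie}\le t\le1/4$. Define

$$\chi_1(\pi)=\tfrac12(t^2-q),\qquad\chi_2(\pi)=\min_{i,e}\frac{u_{ie}-t\pi_i(e)}{1+\pi_i(e)},\qquad\omega_i=1-\max_e\pi_i(e).$$

**Lemma 6** *The functions $\chi_1$ and $\chi_2$ are nonpositive on $\Pi_m$, and they vanish when all digits are deterministic. For every $i$,*

$$\omega_i\le16(4M)^{2m}|\chi_1(\pi)|,\qquad\omega_i\le8M(12M)^m|\chi_2(\pi)|.$$

**Proof.** The vanishing is immediate from the definitions. Let $\varphi$ be nondecreasing, and let $(\tilde d_i^*,\tilde d_j^*)$ be an independent copy of $(\tilde d_i,\tilde d_j)$. Then

$$2\operatorname{Cov}(\varphi(\tilde d_i),\tilde d_j)=\mathbb E\big[(\varphi(\tilde d_i)-\varphi(\tilde d_i^*))(\tilde d_j-\tilde d_j^*)\big].$$

Distinct digits differ by at least $1$ and at most $M-1$. Hence

$$|\operatorname{Cov}(\varphi(\tilde d_i),\tilde d_j)|\le(M-1)\operatorname{Cov}(\varphi(\tilde d_i),\tilde d_i).$$

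Since $(M-1)\sum_{j\ge1}\theta^j\le1/4$, it follows that

$$\sum_{j>i}\theta^j\operatorname{Cov}(\varphi(\tilde d_i),\tilde d_j)\ge-\tfrac14\theta^i\operatorname{Cov}(\varphi(\tilde d_i),\tilde d_i).\tag{9}$$

At most one integer is at distance less than $1/2$ from $\mathbb E\tilde d_i$. Thus $\operatorname{Var}\tilde d_i\ge\omega_i/4$ and $\mathbb E|\tilde d_i-\mathbb E\tilde d_i|\ge\omega_i/2$.

Taking $\varphi(e)=e$ in (9) gives

$$q-t^2=\sum_{i,j}\theta^{i+j}\operatorname{Cov}(\tilde d_i,\tilde d_j)\ge\tfrac12\sum_i\theta^{2i}\operatorname{Var}\tilde d_i.$$

This proves the claims about $\chi_1$.

For $\chi_2$, fix $i$. The numbers

$$u_{ie}-t\pi_i(e)=\sum_j\theta^j\operatorname{Cov}(\mathbf 1\{\tilde d_i=e\},\tilde d_j)$$

sum to zero over $e$, so $\chi_2\le0$. Each of them is at least $-2|\chi_2|$. Their sum over any set of values $e$ is therefore at most $c_0:=2M|\chi_2|$.

Take the set of values $e>\mathbb E\tilde d_i$, and let $\varphi$ be its indicator. For $j\ge1$ put $c_j=\frac12\theta^j\,\mathbb E|\tilde d_j-\mathbb E\tilde d_j|$. Then $\theta^i\operatorname{Cov}(\varphi(\tilde d_i),\tilde d_i)=c_i$. Since $0\le\varphi\le1$, we also have $\theta^j\operatorname{Cov}(\varphi(\tilde d_i),\tilde d_j)\ge-c_j$. Using this for $j<i$ and (9) for $j>i$, we get

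$$\tfrac34c_i\le c_0+c_1+\dots+c_{i-1}.$$

This holds for every $i$, so by induction $c_0+\dots+c_i\le(7/3)^ic_0$. Since $c_i\ge\theta^i\omega_i/4$, the last claim follows. □

**Theorem 3** *Fix $(k_1,k_2)\ne(0,0)$ and $0<\kappa'<\kappa$. For arbitrarily small $\varepsilon$ there is a family of instances of type $(k_1,k_2)$ that satisfy the hypotheses of Theorem 2, with $W=k+1$, $\rho=\sigma=k$ and $L\le(\log(1/\varepsilon))^{O(1)}$. The instances have no first-stage decision and no moment constraint, and they differ only in the polytope $\Omega$. They have the following properties.*

*(a) For one instance, every collection of concave functions whose maximum is within $\varepsilon\rho\sigma$ of $\psi$ on $\Omega$ has at least $\varepsilon^{-\kappa'}$ members.*

*(b) Suppose that an algorithm, possibly randomized, accesses $\Omega$ only through its separation oracle and finds the optimal value of each instance within $\varepsilon\rho\sigma$ with probability at least $2/3$. Then it makes at least $\varepsilon^{-\kappa'}$ oracle calls in the worst case.*

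**Proof.** Fix $\mu$ with $\kappa\mu>\kappa'(\mu+4)$, and let $m$ be large. Let $\pi=(\pi^1,\dots,\pi^k)$, where $\pi^l\in\Pi_m$ for $l\le k_1$ and $\pi^l\in\Pi_{2m}$ for $l>k_1$. Reading each digit as $\mu$ bits gives $\nu=2\kappa\mu m$ Boolean variables.

For a clause $J$ in these variables, let $\lambda_J(\pi)$ be the expected number of its true literals. This is linear in $\pi$. For a set $\Phi$ of clauses, define

$$\Omega_\Phi=\{z=(\pi,\lambda):\ -1\le\lambda\le1,\ \ \lambda\le\lambda_J(\pi)\ \ \forall J\in\Phi\}.$$

As coordinates we use $\lambda$ and the probabilities of nonzero digit values and of pairs of nonzero values. The other probabilities are affine functions of these. The point with independent uniform digits and $\lambda=-1/2$ is then strictly feasible. It serves as $z^0$ for all $\Phi$, with common radii of polynomial length.

The recourse problem, in the variables $w_0,\dots,w_k$, is

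$$\begin{aligned}\max\quad&w_0+\sum_{l\le k_1}\big(t(\pi^l)w_l-\tfrac12w_l^2\big)+\sum_{l>k_1}w_l\\ \text{s. t.}\quad&w_0\le\lambda-1-\tfrac12\sum_{l\le k_1}q(\pi^l)-\sum_{l>k_1}t(\pi^l),\\ &(1+\pi_i^l(e))\,w_l\le u_{ie}(\pi^l)+t(\pi^l)\qquad\text{for all }i,\ e\text{ and }l>k_1,\end{aligned}$$

where sums over $l$ start at $1$. It has the form (1), and its value is

$$\psi(z)=(\lambda-1)+\sum_{l\le k_1}\chi_1(\pi^l)+\sum_{l>k_1}\chi_2(\pi^l).\tag{10}$$

The recourse equations are

$$y_0=1,\qquad v_l=t(\pi^l)\quad(1\le l\le k_1),\qquad\sum_{i,e}(1+\pi_i^l(e))\,y_{ie}^l=1\quad(l>k_1).$$

Take these three groups as $I_0,I_1,I_2$. Define $\mathcal Y$ by $y\ge0$, $y_0=1$, $\sum_{i,e}y^l_{ie}\le1$ and $v\in[0,1]^W$. This set contains a solution of (3) for each $z$. The optimal $w_1,\dots,w_k$ lie in $[0,1]$, and the entries of $r_{[2]}$ lie in $[-1,1]$. Also $a=0$ and $\|H_{[11]}\|\le1$. So we have a splitting with $\rho=\sigma=k$.

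Now set

$$\Delta=\frac1{32\nu M(12M)^{2m}},\qquad\varepsilon=\frac{\Delta}{3k^2},$$

so that $\varepsilon\rho\sigma=\Delta/3$. Then $\log_2(1/\varepsilon)=2m(\mu+\log_212)+O(\log m)$, and $L$ is polynomial in $m$. By the choice of $\mu$, we have $2^\nu\ge3\varepsilon^{-\kappa'}$ for large $m$.

Every term in (10) is nonpositive. Lemma 6 therefore shows that

$$\psi(z)\ge-\Delta\quad\Longrightarrow\quad\lambda\ge1-\Delta\ \text{ and }\ \omega_i\le\frac1{4\nu}\ \text{ for every digit}.\tag{11}$$

(a) Let $\Phi$ be empty. Each of the $2^\nu$ assignments gives a point with deterministic digits, $\lambda=1$ and $\psi=0$. At the midpoint of two such points some digit has $\omega_i=1/2$, so $\psi<-\Delta$ there by (11). A concave function that is at most $\psi+\Delta/3$ can thus be at least $-\Delta/3$ at only one of these points. Hence at least $2^\nu$ functions are needed.

(b) The optimal value is $\max_{\Omega_\Phi}\psi$. It equals $0$ if $\Phi$ is satisfiable. Conversely, suppose that $\psi(z)\ge-\Delta$ for some $z\in\Omega_\Phi$, and round each digit to its most likely value. By (11), a clause falsified by this assignment would have $\lambda_J(\pi)\le1/4<\lambda$, which is impossible. So the optimal value is less than $-\Delta$ if $\Phi$ is unsatisfiable.

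Let $\Phi^*$ consist of the $2^\nu$ clauses that each exclude exactly one assignment. Let $\Phi_\alpha$ be $\Phi^*$ without the clause that excludes $\alpha$. The optimal value is less than $-\Delta$ for $\Phi^*$ and is $0$ for each $\Phi_\alpha$. Let the oracle return the first violated inequality in a fixed order. Its answer for $\Phi^*$ is also its answer for $\Phi_\alpha$, unless it returns the clause that excludes $\alpha$.

Suppose that the algorithm makes at most $N$ calls. For fixed random bits, its run on $\Phi_\alpha$ differs from its run on $\Phi^*$ for at most $N$ assignments $\alpha$. So for some $\alpha$ the two runs differ with probability at most $N/2^\nu$. The output is at least $-\Delta/3$ with probability at least $2/3$ on $\Phi_\alpha$, and with probability at most $1/3$ on $\Phi^*$. Hence $N\ge2^\nu/3\ge\varepsilon^{-\kappa'}$. □

If $\Phi$ is a 3-CNF formula, the polytope $\Omega_\Phi$ has an explicit description of polynomial size. So unless P = NP, no type other than $(0,0)$ admits a running time polynomial in $L$ alone. This last fact is in substance known from the hardness of low-rank quadratic and fractional programming [14, 10].

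## 5 Concluding remarks

Strong dual affine feasibility is the first case of a hierarchy indexed by the random recourse equations. With bounded recourse solutions, each equation with a deterministic recourse matrix adds $1/2$ to the accuracy exponent, and each equation with a random recourse matrix adds $1$. The other dimensions of the problem affect the running time polynomially, apart from their influence on the scale $\rho\sigma$.

Two questions remain open. Theorem 3(b) is a bound in the oracle model of Nemirovski and Yudin [13], and it does not exclude a smaller exponent for algorithms that exploit an explicit description of $\Omega$. We also do not know whether a single explicit conic program attains the exponent $\kappa$ when the condition on $G$ in Theorem 1 fails, although Theorem 2 attains it by cutting planes.
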